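# On the number of open-loop steps required in periodic economic MPC with terminal equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study economic model predictive control (MPC) with an artificial $T$-periodic reference and a terminal equality constraint. Köhler, Müller and Allgöwer guarantee the average performance of a locally optimal periodic orbit by applying $\nu$ inputs of each solution in open loop, where $\nu$ is a controllability horizon. We ask when $M<\nu$ inputs are enough.

If $\operatorname{lcm}(M,T)<\nu$, we construct, for each prediction horizon $N\ge\nu$, an open set of smooth nonlinear problems on which the guarantee fails. It fails from an open set of initial states and for all weights.

If $\operatorname{lcm}(M,T)\ge\nu$ and $N\ge\nu+M-1$, the scheme with self-tuning weight and modified terminal cost keeps the guarantee for generic $T$-periodic dynamics and costs with polytopic input constraints. This holds along every solution whose predictions and references stay away from the state constraints and from singularities of the state Jacobian. The counterexamples have this property, so the threshold is sharp in this class. Among time-invariant problems, the same scheme fails on an open set for every $T$ and every $M<\nu$.

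**Index Terms:** Nonlinear model predictive control, economic MPC, periodic optimal control, multi-step MPC, genericity.

## I. Introduction

Economic MPC with an artificial reference optimizes two objects at once: a short predicted trajectory, and a steady state or periodic orbit on which it ends [1]–[5]. The best orbit need not be known in advance. Performance then depends on whether the reference keeps improving until it is locally optimal.

*Motivation.* A terminal equality constraint is the simplest way to connect the two objects, since it needs no offline design. For this choice, Köhler, Müller and Allgöwer [1, Lemma 4] apply the first $\nu$ optimized inputs without feedback. Their appendix reports that the ordinary one-step implementation performed better on a reactor example with long periods and horizons. This raises the question of how far the number $\nu$ can be reduced.

*Related work.* For artificial steady states, Fagiano and Teel [2] fall back on the previous solution unless the reference improves by a prescribed amount. Müller, Angeli and Allgöwer introduced a self-tuning weight [3], and obtained a priori bounds by replacing the equality constraint with a terminal region [4]. The periodic theory is due to [1] and is surveyed in [5]. These works give sufficient modifications that prevent the reference from stalling. We are not aware of a result showing that stalling survives perturbations of the plant, or determining how many open-loop steps exclude it.

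An optimizer may also postpone a transition forever in MPC without terminal conditions. Müller and Grüne [6] found this effect and removed it by a multi-step implementation, and Schwenkel et al. [7] removed it by linear discounting. A related finite-state example is given in [1, Sec. II-C]. Our construction builds on this idea of postponement, but applies to the corrected schemes of [1]. Periodicity constraints [8], [9] correspond to $N=0$ and can stall even in convex problems [9, Example 6]. The recent bounds in [10] concern terminal conditions designed for a known optimal orbit.

*Contribution.* Suppose that $M$ inputs of each solution are applied. We prove the following.

a) If $\operatorname{lcm}(M,T)<\nu\le N$, both schemes of [1] fail on an open set of $T$-periodic single-input problems, for all weights.

b) If $\operatorname{lcm}(M,T)\ge\nu$ and $N\ge\nu+M-1$, the modified-cost scheme of [1] with a self-tuning weight succeeds for generic $T$-periodic data. This covers any number of inputs and all *regular* solutions, meaning those with inactive state constraints and an invertible state Jacobian.

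c) Among time-invariant data, the modified-cost scheme fails on an open set whenever $M<\nu\le N$, for every $T$.

In the setting of b), a period $T\ge\nu$ therefore makes the multi-step implementation unnecessary. The dependence on $M$ is not monotone: for $\nu=4$ and $T=3$, two steps generically suffice, while three do not.

*Outline.* Section II states the problem. Section III gives the counterexample, and Section IV proves the matching guarantee. Section V treats time-invariant data and discusses the restrictions. Section VI concludes.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb Z_T=\mathbb Z/T\mathbb Z$. Partial Jacobians are denoted by $f_x,f_u,\ell_x,\ell_u$, and unit vectors by $e_k$.

## II. Periodic economic MPC with terminal equality constraints

Section II-A defines the closed loop, and Section II-B recalls the known bounds. Section II-C explains the obstruction informally.

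### A. Problem setup

Consider the system
$$x(t+1)=f(x(t),u(t),t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with stage cost $\ell(x,u,t)$. The price parameter of [1] is constant, as in the performance results there, and is omitted.

The *data* $(f,\ell)$ belong to $\mathcal D=C^\infty(\mathbb R^{n+m}\times\mathbb Z_T,\mathbb R^{n+1})$, equipped with the Whitney topology. A property is *generic* if it holds on a residual subset of $\mathcal D$. Residual sets are dense, and balls of the uniform $C^1$ norm are open [11, Ch. II].

The constraint sets $\mathcal Z(t)$ and $\mathcal Z_r(t)\subseteq\operatorname{int}\mathcal Z(t)$ are $T$-periodic. Each is a finite disjoint union of *pieces* $\mathcal X\times\mathcal U$, where $\mathcal X$ is compact and $\mathcal U$ is a convex polytope.

A *reference* is a $T$-periodic trajectory $r(k)=(x_r(k),u_r(k))\in\mathcal Z_r(k)$, indexed by absolute time. Its cost is $J(r)=\sum_{k=0}^{T-1}\ell(r(k),k)$. A *local minimizer* is a local minimizer of $J$ among references.

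**Assumption 1.** Along every reference, the reachability matrix of the linearized system over any $\nu$ consecutive steps has rank $n$.

This is the usual sufficient condition for the controllability assumption [1, Ass. 8].

*Optimization problem.* Let $1\le M\le N$. At each *instant* $t\in M\mathbb N$, the controller computes a global minimizer of
$$
\begin{aligned}
\min_{u,\,r}\quad&\sum_{k=t}^{t+N-1}\ell(x_k,u_k,k)+V_f(r,t+N)+\beta(t)J(r)\\
\text{s.t.}\quad&x_t=x(t),\quad x_{k+1}=f(x_k,u_k,k),\quad (x_k,u_k)\in\mathcal Z(k),\\
&r\text{ is a reference},\quad x_{t+N}=x_r(t+N),
\end{aligned}\tag{1}
$$
with $\beta(t)\ge0$, and applies the first $M$ inputs. We call the predicted trajectory a *plan* and denote the optimal reference by $r_t$. For $t>0$, a memory constraint compares $r$ with $r^-=r_{t-M}$. There are two versions.

- **S1** [1, Sec. III-A]. Here $V_f=0$. For some $c_\kappa>0$ and all $k$, the constraint is
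$$\ell(r(k),k)-\ell(r^-(k),k)\le c_\kappa\big(J(r^-)-J(r)\big).$$
- **S2** [1, Sec. IV-B]. The constraint is $J(r)\le J(r^-)$, and
$$V_f(r,k)=\sum_{j=0}^{T-2}\frac{T-1-j}{T}\,\ell(r(k+j),k+j).$$

The terminal cost of S2 satisfies
$$\ell(r(k),k)+V_f(r,k+1)-V_f(r,k)=J(r)/T.\tag{2}$$

We assume feasibility at $t=0$. Shifting a plan by $M$ steps and continuing along its reference gives a feasible solution at the next instant. In both versions $J(r_t)$ is non-increasing, so it has a limit $\kappa_\infty$. Let
$$\overline J_{cl}=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\ell(x(t),u(t),t).$$
A closed-loop solution *succeeds* if $\kappa_\infty$ is the cost of a local minimizer and $\overline J_{cl}\le\kappa_\infty/T$. This is the guarantee of [1, Thm. 1].

*Regular solutions.* A point of $\mathcal Z(k)$ or $\mathcal Z_r(k)$ is *regular* if $f_x$ is invertible there and its state lies in the interior of the state set of its piece. A closed-loop solution is *regular* if, at each phase, all accumulation points of its optimal plans are regular in $\mathcal Z$, and all those of its references are regular in $\mathcal Z_r$. Input constraints may be active.

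For example, every solution is regular if $f_x$ is invertible on $\mathcal Z$, as for a sampled differential equation, and $\mathcal Z,\mathcal Z_r$ are single pieces whose state sets are mapped into their interiors.

### B. Existing bounds

Let $J_{\min}(t)$ be the least value of $J$ among feasible solutions at the instant $t$. We use the conditions on the weight from [1, Ass. 2 and 4] in the following form.

**Assumption 2.** The weight satisfies $\limsup_t(\beta(t+M)-\beta(t))\le0$. If $\liminf_tJ_{\min}(t)<\kappa_\infty$, then $\beta(t)\to\infty$.

One admissible choice is $\beta(t)=\sqrt t$. The next lemma repeats the argument of [1], [3] for $M$ steps.

**Lemma 1.** For S2 under Assumption 2, $J_{\min}(t)\to\kappa_\infty$ and $\overline J_{cl}\le\kappa_\infty/T$.

*Proof.* The first two terms of the objective are bounded. Hence $0\le\beta(t)(J(r_t)-J_{\min}(t))\le C$ for a constant $C$. If $\liminf J_{\min}<\kappa_\infty$, then $\beta\to\infty$, which contradicts this bound. Since $J_{\min}(t)\le J(r_t)$, the first claim follows.

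For the second claim, add a constant to $\ell$ so that $\ell\ge0$ on $\mathcal Z$. By (2) and feasibility of the shifted solution, the optimal value $W\ge0$ satisfies
$$W(t+M)-W(t)\le-\sum_{k=t}^{t+M-1}\ell(x(k),u(k),k)+\Big(\frac MT+\beta(t+M)-\beta(t)\Big)J(r_t).$$
Summing and averaging proves the claim. ∎

It remains to decide whether $\kappa_\infty$ is locally optimal. For $M\ge\nu$, the shifted plan ends with $\nu$ steps on its reference. It can therefore be redirected to any nearby reference, which is the argument of [1, Lemma 4].

### C. Pitfall: postponing the same route

Suppose that the plant can wait in a loop of length $P$, from which a single route leads to the references. Compare "leave now" with "wait one round, then leave". Waiting may be cheaper and may also give access to a slightly better reference. If these improvements decay geometrically, the controller waits forever and the reference stops short of a local minimizer.

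In the limit, both plans reach equally good references. A perturbation usually destroys such a tie. This one survives because both plans use the same route.

For periodic data, the route is the same only if $T$ divides $P$. We will see that, generically, $M$ must also divide $P$. Finally, "leave now" ends with $P$ steps on the reference, which forces $P<\nu$.

## III. Failure on an open set of problems

Section III-A defines the example. Section III-B describes its feasible solutions, and Section III-C determines the closed loop.

### A. Construction

Let $P=\operatorname{lcm}(M,T)<\nu\le N$. Set
$$n=\nu,\quad m=1,\quad q=n-1,\quad K=N-q,\quad L=N-P,\quad \epsilon=\frac1{100N}.$$
Then $1\le K\le L$. Write $x=(\xi,\eta)\in\mathbb R\times\mathbb R^q$. The state is in *cell* $i\in\mathbb Z$ with *offset* $s$ if $\xi=i+s$ and $|s|\le1/4$.

With $S(\eta,v)=(\eta_2,\dots,\eta_q,v)$, define $f_0$ as follows.

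| Step | Where | Next cell | Next offset | Next $\eta$ |
|---|---|---|---|---|
| return | $i=0$ and $u\le5$ | $1-P$ | $s/2$ | $S(\eta,u-3)$ |
| transport | $1-P\le i<0$, or $K\le i<L$ | $i+1$ | $s$ | $S(\eta,u-3)$ |
| ramp | $i=0$ and $u\ge6$, or $0<i<K$ | $i+1$ | $s-\epsilon(9-u)$ | $\eta+(9-u)e_q$ |
| operation | $L\le i<L+T$ | $i+1$, or $L$ if $i=L+T-1$ | $s-\epsilon\eta_1$ | $S(\eta,u)$ |

For $i=0$ and $5\le u\le6$, interpolate smoothly by convex combinations of the return and ramp formulas. Extend $f_0$ smoothly outside these cells.

Let $\mathcal Z=[-P,L+T]\times[-1,1]^q\times[-1,9]$. With $j=(t-L)\bmod T$, define $\mathcal Z_r(t)$ by
$$|\xi-L-j|\le\tfrac18,\qquad\|\eta\|_\infty\le\tfrac12,\qquad |u|\le\tfrac12\ \text{ if }j=0,\qquad u=0\ \text{ if }j\ne0.$$
The stage cost is linear:
$$\ell_0=-\xi-cu,\qquad 3c=L+\tfrac{T+P}2-\tfrac{15}{16}>0.$$
Put $\ell_*=-L-(T-1)/2$. The loop through the cells $1-P,\dots,0$ with $s=0$, $\eta=0$, $u=3$ has average cost $\ell_*-1/16$.

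*Perturbations.* Let $(f,\ell)\in\mathcal D$ be within $\gamma$ of $(f_0,\ell_0)$ in the uniform $C^1$ norm. The *model* of a sequence of step types uses, at each step, the corresponding affine formula on all of $\mathbb R^{n+1}$, plus $f-f_0$.

We use the following consequence of the contraction principle and the implicit function theorem. Suppose that a nonsingular square affine system of equations, depending affinely on parameters, is perturbed by $O(\gamma)$ in the uniform $C^1$ norm. For small $\gamma$ it has a unique solution. As a function of the parameters, this solution changes by $O(\gamma)$ in the same norm. The constants depend only on $\nu,N,P,T$.

### B. References and feasible plans

**Lemma 2.** For small $\gamma$, Assumption 1 holds. The references form a curve $r_\rho$, where $\rho$ ranges over an interval with endpoints $\pm1/8+O(\gamma)$. Each $\ell(r_\rho(k),k)$ is strictly decreasing in $\rho$, and
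$$J(r_\rho)/T=\ell_*-\rho+O(\gamma).\tag{3}$$

*Proof.* Let $\rho$ be the offset in cell $L$. Periodicity gives $n$ equations for the $n$ unknowns $(\eta,u)$ in this cell.

For $\gamma=0$, summing the offset equation over a period gives $\sum\eta_1=0$, and hence $\sum u=0$. Only one input per period can be nonzero, so $u=0$ and $\eta=0$ throughout. The equations are therefore nonsingular.

Thus the model defines $r_\rho$ for all real $\rho$. It is $C^1$-close to the orbit with constant offset $\rho$ and $\eta=0$, $u=0$. Its offsets have derivative $1+O(\gamma)$ and its stage costs have derivative $-1+O(\gamma)$. This gives the interval, the monotonicity and (3).

Finally, the operation dynamics are an integrator with input delay $q$. They are reachable in $n$ steps, and this persists for small $\gamma$. ∎

In particular, the only local minimizer has average cost $\ell_*-1/8+O(\gamma)$. The continuity condition [1, Ass. 5] holds for every $c_\kappa>0$.

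A plan has *type* $a\in\{0,\dots,P\}$ if it consists of $a$ steps in the loop, $K$ ramp steps, $q-P$ transport steps and $P-a$ operation steps, in this order. Let $\sigma\in\mathbb R^K$ collect the values $9-u$ on the ramp. Feasibility requires $\sigma\ge0$.

**Lemma 3.** Let $\gamma$ be small and $j=t\bmod P$. Suppose that $x=x(t)$ has offset $|s|\le1/10$, and lies in cell $0$ if $j=0$ and in cell $j-P$ otherwise.

a) Every feasible plan has type $0$ or $P$ if $j=0$, and type $P-j$ otherwise.

b) In the model of type $a$, the terminal constraint determines the other $q$ inputs and the parameter $\rho=\rho_a(x,\sigma)$ uniquely from $(x,\sigma)$.

c) Let $F_a(x,\sigma)$ be the resulting objective without the term $\beta J$. Then $\rho_a$ is strictly decreasing and $F_a$ is strictly increasing in each component of $\sigma$.

*Proof.* An input in $[5,6]$ in cell $0$ gives $\eta_q^+\ge2-\gamma>1$, so it is infeasible. Every other step increases $|s|$ by at most $10\epsilon+\gamma$. Hence a feasible plan remains in the cells. It takes $L$ steps from cell $0$ to cell $L$, and each additional round takes $P$ steps. Since $N=L+P$, a) follows.

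Now let $\gamma=0$ and $\Sigma=\sum_i\sigma_i$. Let $v\in\mathbb R^q$ collect the values shifted into $\eta$ during the $q$ steps off the ramp. The final value of $\eta$ is $v+\Sigma e_a$, where $e_0=0$. The terminal constraint is therefore equivalent to
$$v=-\Sigma e_a,\qquad \rho=\theta_as-\epsilon\sum_{k>q-P+a}\eta_k-\omega_a\epsilon\Sigma,\tag{4}$$
where $\theta_P=1/2$, $\omega_0=2$, and all other $\theta_a,\omega_a$ equal $1$.

This system is nonsingular, and $\partial\rho_a/\partial\sigma_i\le-\epsilon$. Increasing $\sigma_i$ lowers a ramp input at unit rate. It raises no input and no value of $\xi$, either in the plan or in the reference. Hence $\partial F_a/\partial\sigma_i\ge c$. Nonsingularity and both signs persist for small $\gamma$. ∎

### C. Closed-loop performance

**Proposition 1.** Let $\operatorname{lcm}(M,T)<\nu\le N$. For the constraints above, there are a nonempty open set of data satisfying Assumption 1 and a nonempty open set of feasible initial states with the following property. For S1 and S2, and for every weight sequence $\beta\ge0$, the closed-loop solution is unique and regular, and
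$$\overline J_{cl}\ge J(r)/T+1/20\qquad\text{for every local minimizer }r.$$

*Proof.* **Part I: the return map.** For $x$ in cell $0$, let $\Psi(x)$ be the state after $P$ steps of the model plan of type $P$ with $\sigma=0$. The remainder of this plan, continued along its reference, is a model plan of type $0$ with $\sigma=0$. By uniqueness,
$$\rho_0(\Psi(x),0)=\rho_P(x,0).\tag{5}$$

Use the norms $\|\eta\|=\max_k8^k|\eta_k|$ and $\|(s,\eta)\|=\max\{|s|,\|\eta\|\}$. For $\gamma=0$, we have $\Psi(s,\eta)=(s/2,S_0^P\eta)$, where $S_0=S(\cdot,0)$ has norm at most $1/8$. For small $\gamma$, the map $\Psi$ is therefore a contraction with a fixed point $\bar x=O(\gamma)$. By (5),
$$\rho_0(\bar x,0)=\rho_P(\bar x,0)=:\bar\rho.$$

For a constant $\delta>0$ chosen below, define
$$\mathcal C=\{\bar x+(s,\eta):\ -\delta<s<0,\ \|\eta\|<|s|\}.$$
For $x=\bar x+(s,\eta)\in\mathcal C$, equation (4) and the mean value theorem give
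$$
\begin{aligned}
\Psi(x)-\bar x&=(s/2,S_0^P\eta)+O(\gamma|s|),\\
\rho_P(x,0)-\bar\rho&=s/2+O(\gamma|s|),\\
\rho_0(x,0)-\bar\rho&\le s+\epsilon|s|+O(\gamma|s|).
\end{aligned}
$$
Since $s<0$, for small $\gamma$ we obtain
$$\Psi(\mathcal C)\subseteq\mathcal C,\qquad \rho_0(x,0)<\rho_P(x,0)<\rho_P(\Psi(x),0)\quad\text{on }\mathcal C.\tag{6}$$

**Part II: waiting is optimal.** For $\gamma=0$, $x=0$ and $\sigma=0$, the plans of types $0$ and $P$ share the route from cell $0$ to cell $L$. The first has $P$ further steps on the reference, and the second has $P$ steps in the loop. Since $T$ divides $P$,
$$F_0(0,0)-F_P(0,0)=P/16.\tag{7}$$

Choose $\delta<1/20$ small, and then $\gamma$ small. On $\mathcal C$ we then have $F_P(x,0)<F_0(x,0)$. Moreover, the model plan of type $P$ with $\sigma=0$ satisfies the constraints in (1). Indeed, its ramp inputs equal $9$, its states and remaining inputs are close to nominal values strictly inside their ranges, and $\rho$ is close to $0$.

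Suppose that $x(t)\in\mathcal C$ and $P\mid t$. By Lemmas 2 and 3 and by (6), this plan has a strictly smaller objective than every other feasible plan, for every $\beta(t)\ge0$.

At an instant between $t$ and $t+P$, only one type is feasible. The shifted plan has $\sigma=0$. Any other $\sigma\ge0$ lowers $\rho$ and violates the memory constraint. Hence the controller keeps its plan, and $x(t+P)=\Psi(x(t))\in\mathcal C$.

By (6), the new plan of type $P$ at time $t+P$ has a larger $\rho$. It lowers every stage cost of the reference, so it satisfies both versions of the memory constraint. Induction gives $x(iP)=\Psi^i(x(0))$ for all $x(0)\in\mathcal C$.

**Part III: conclusion.** The closed loop converges to a $P$-periodic loop with average cost $\ell_*-1/16+O(\gamma)$. By Lemma 2, the gap to the local minimizer is $1/16+O(\gamma)\ge1/20$. For small $\gamma$, the set $\mathcal C$ contains the fixed ball of radius $\delta/8$ around $(-\delta/2,0)$.

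The optimal plans and references stay away from their state constraints. To make $f_x$ invertible, add $(0,\gamma'\eta)$ to $f_0$ on $\mathcal Z$, with a smooth cutoff outside and $\gamma'>0$ small. This gives a plant inside the admissible ball whose state Jacobian is invertible for each step type. A smaller ball around this plant and the cost $\ell_0$ is the required open set. ∎

For $M=T=1$, the reference in this example improves strictly at every step. A safeguard that only tests for strict improvement would never intervene.

## IV. Generic performance guarantee

We now show that, for generic data, every regular failure involves a loop like the one above. Section IV-A states the generic property, and Section IV-B derives necessary conditions for stalling. Section IV-C counts these conditions. Section IV-D gives the guarantee and the summarizing theorem.

### A. A generic property

Let $\mathbb K$ be the countable field generated by the coordinates of the vertices of all input polytopes. At a point $(x,u,k)\in\mathbb R^{n+m}\times\mathbb Z_T$, the values and first derivatives of $(f,\ell)$ form
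$$p=(n+1)(1+n+m)$$
real numbers, called its *jet*. We count free parameters by transcendence degree over $\mathbb K$. This way of expressing genericity is used by Le Gal [12].

**Lemma 4.** There is a residual set $\mathcal G\subseteq\mathcal D$ with the following property. For all data in $\mathcal G$ and every finite set $\Gamma\subset\mathbb R^{n+m}\times\mathbb Z_T$, the coordinates and jets of the points of $\Gamma$ have transcendence degree at least $p|\Gamma|$.

*Proof.* Fix $g=|\Gamma|$ and the phases of the points. If the transcendence degree is below $pg$, the tuple of points and jets lies in a real algebraic set defined over $\mathbb K$ of dimension below $pg$. There are countably many such sets. Each is a finite union of smooth manifolds [13], all of codimension greater than $(n+m)g$.

The multijet transversality theorem [11, Ch. II, Thm. 4.13] states that the map sending $g$ distinct points to these points and their jets is transverse to a given submanifold for a residual set of data. Its domain has dimension $(n+m)g$, so here transversality means disjointness. Take the countable intersection of these residual sets. ∎

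### B. Necessary conditions for stalling

Consider a regular solution of S2 under Assumptions 1 and 2. Suppose that $\kappa=\kappa_\infty$ is not the cost of any local minimizer.

A *node* is a pair $(x,k)\in\mathbb R^n\times\mathbb Z_T$. An *edge* is a triple $(x,u,k)$ with $(x,u)$ regular in $\mathcal Z(k)$. It leads from the node $(x,k)$ to the node $(f(x,u,k),k+1)$.

A *lasso* of length $b-a\ge0$ is a sequence of consecutive edges $z_a,\dots,z_{b+T-1}$ whose last $T$ edges form a reference of cost $\kappa$ that is regular in $\mathcal Z_r$. Its first $b-a$ edges are its *stem*.

Let $A_k,B_k$ be the Jacobians $f_x,f_u$ at $z_k$. Let $E_k$ be the direction space of the smallest face of the input polytope containing the input of $z_k$. The polytope is taken from $\mathcal Z$ for $k<b$ and from $\mathcal Z_r$ for $k\ge b$.

A lasso is *extremal* if there are multipliers with $\lambda_b\ne0$ and $(\mu_{b+T},\alpha)\ne0$ such that
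$$\lambda_k=A_k^\top\lambda_{k+1},\qquad\lambda_{k+1}^\top B_kE_k=0\qquad(a\le k<b),\tag{8}$$
$$\mu_k=A_k^\top\mu_{k+1}+\alpha\ell_x(z_k)^\top,\qquad\big(\mu_{k+1}^\top B_k+\alpha\ell_u(z_k)\big)E_k=0\qquad(b\le k<b+T),\tag{9}$$
$$\mu_b-\mu_{b+T}\in\{0,\lambda_b\}.\tag{10}$$
Since the $A_k$ are invertible, all $\lambda_k$ and all $(\mu_k,\alpha)$ are nonzero. Deleting initial edges of the stem preserves extremality.

**Lemma 5.** Let $x$ be a limit of closed-loop states along instants that tend to infinity and have the same phase. Then every lasso of length $N$ starting from $x$ at that phase is extremal. Its stem cannot end with $\nu$ steps on its reference.

*Proof.* Vary the inputs of the lasso within their faces, and vary the initial state $y_b$ of its reference. Let $x_b$ be the endpoint of the stem and $y_{b+T}$ the endpoint of the reference part. Consider the map
$$G=(x_b-y_b,\ y_{b+T}-y_b,\ J).$$
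By regularity, small variations preserve all inequality constraints.

Suppose that the derivative of $G$ is onto. By the implicit function theorem, there is $\zeta>0$ such that $G=(0,0,\kappa-\zeta)$ has a feasible solution for every initial state near $x$. This contradicts $J_{\min}\to\kappa$.

Hence a nonzero vector $(\lambda_b,\mu_{b+T},\alpha)$ annihilates the derivative. The input variations give (8) and (9), and the variation of $y_b$ gives $\mu_b-\mu_{b+T}=\lambda_b$. If $(\mu_{b+T},\alpha)$ were zero, then $\lambda_b$ would be zero too. So the lasso is extremal if $\lambda_b\ne0$.

If $\lambda_b=0$, consider the derivative of $x_b$ with respect to the stem inputs, again within their faces. If it were onto, every nearby reference could be reached from every initial state near $x$. One of them costs less than $\kappa$, because the given reference is not a local minimizer. This again contradicts Lemma 1. We may thus replace $\lambda_b$ by a nonzero annihilator of this derivative, and (8)–(10) hold.

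Finally, stem edges on the reference lie in $\operatorname{int}\mathcal Z$, so they have $E_k=\mathbb R^m$. If the stem ended with $\nu$ such edges, then (8) and Assumption 1 would give $\lambda_b=0$. ∎

### C. Counting extremal lassos

**Lemma 6.** Let the data lie in $\mathcal G$ and satisfy Assumption 1. Let $\Gamma$ be a finite set of edges with node set $V$. Suppose that $\Gamma$ contains $h\ge1$ extremal lassos, and let $\Gamma_0$ be the set of its edges that lie on none of them. Then
$$n\big(|\Gamma|-|V|\big)\le1+h(n-1)+m|\Gamma_0|.\tag{11}$$
If $h=1$ and the stem ends with $P$ steps on the reference, where $P$ is a positive multiple of $T$, then the right side can be reduced by $mP$.

*Proof.* **Part I.** We adjoin numbers to $\mathbb K$ and bound the transcendence degree. First adjoin $\kappa$ and all nodes, which costs at most $1+n|V|$. All values of $f$ on $\Gamma$ are now known. For each edge, there remain its input and $p-n$ jet coordinates.

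Process the lassos in any order. Call an edge *new* if it belongs to no earlier lasso. We claim that a lasso with $g$ distinct new edges costs at most $(p-n)g+n-1$.

Suppose that its relevant multipliers are known. For each new edge, select one occurrence in the lasso, using the one in the reference if there is one. The input costs at most $\dim E_k$. Equation (8) or (9) imposes $\dim E_k$ independent linear equations, with known coefficients, on $(f_u,\ell_u)$ at this edge. These two contributions cancel. It remains to count the multipliers.

1. *The reference has no new edge.* Adjoin $\lambda_b$, scaled so that one coordinate equals $1$. This costs at most $n-1$. Once the state derivatives are adjoined, (8) determines all $\lambda_k$.

2. *The reference has a new edge, and $\mu_b-\mu_{b+T}=\lambda_b$.* Adjoin $(\mu_{b+T},\alpha)$, scaled in the same way, at cost at most $n$. The state derivatives then determine all multipliers. The equation $J=\kappa$ determines the value of $\ell$ at one new edge, which saves one.

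3. *The reference has a new edge $z_k$, and $\mu_b=\mu_{b+T}$.* Adjoin $\lambda_b$ and $(\mu_{k+1},\alpha)$, scaled separately, at cost at most $2n-1$. Adjoin the state derivatives at the other new edges. Running (9) backwards around the period determines $\mu_k$. The recursion at $z_k$ then imposes $n$ independent linear equations on $(f_x,\ell_x)$ there, which saves $n$.

This proves the claim. Each edge in $\Gamma_0$ costs at most $m+p-n$. Lemma 4 now gives
$$p|\Gamma|\le1+n|V|+(p-n)|\Gamma|+h(n-1)+m|\Gamma_0|,$$
which is (11).

**Part II.** Let $h=1$, $P=iT$ and $\Phi=(A_{b+T-1}\cdots A_b)^\top$. Then $\lambda_{b-lT}=\Phi^l\lambda_b$ for $0\le l\le i$. By (8), each $\Phi^l\lambda_b$ with $l<i$ annihilates the reachability matrix of one period.

The vectors $\lambda_b,\dots,\Phi^i\lambda_b$ are linearly independent. Otherwise every $\Phi^l\lambda_b$ would annihilate that matrix, contradicting Assumption 1.

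It follows that the $i+1$ vectors
$$(\lambda_b,0),\ \dots,\ (\Phi^{i-1}\lambda_b,0),\ (\mu_{b+T},\alpha)\tag{12}$$
are independent. This is clear if $\alpha\ne0$. If $\alpha=0$, dependence would give $\mu_{b+T}=\pi(\Phi)\lambda_b$ for a nonzero polynomial $\pi$ of degree below $i$. Then (10) would give $(\Phi-I)\pi(\Phi)\lambda_b\in\{0,\lambda_b\}$, a nontrivial relation among $\lambda_b,\dots,\Phi^i\lambda_b$.

Along the reference, (8) and (9) propagate all vectors in (12) by the same invertible linear maps. They thus remain independent at each reference edge. At each such edge, the $i$ passages of the stem therefore impose $im$ equations on $(f_u,\ell_u)$ beyond those used in Part I. The total additional saving is $imT=mP$. ∎

### D. Performance guarantee

**Proposition 2.** Let $N\ge\nu+M-1$, and let the data lie in $\mathcal G$ and satisfy Assumption 1. Suppose that a regular solution of S2 satisfies Assumption 2 and does not succeed. Then its limit set contains a periodic trajectory with a period $P<\nu$ that is a common multiple of $M$ and $T$.

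*Proof.* By Lemma 1, we are in the situation of Section IV-B.

**Part I: a limit trajectory.** By compactness and a diagonal argument, choose multiples $\tau_i\to\infty$ of $MT$ such that the optimal solutions at $\tau_i+t_0$ converge for every instant $t_0$. The shifted closed loops converge to a trajectory of edges, again denoted by $(x(t),u(t))$. At each instant $t_0$, some lasso of length $N$ begins with its next $M$ edges. Lemma 5 applies to $x(t_0)$.

For any node, let $d$ be the least length of a lasso starting there. If $1\le d<\infty$, fix one outgoing edge that lowers $d$ by one, and call it the *default edge*. If $d=0$, fix one regular reference of cost $\kappa$ through the node. Write $d(t)$ for the value at the node of $x(t)$.

Let $t_0$ be an instant and $t_0\le t\le t_0+M$. Then
$$t_0+N-\nu<t+d(t)\le t_0+N.\tag{13}$$
The upper bound holds because the limit plan passes through $x(t)$. For the lower bound, follow the trajectory from $t_0$ to $t$, then the default edges, and then the fixed reference until time $t_0+N$. This gives a lasso of length $N$, which we call $\Lambda(t_0,t)$. By Lemma 5, it is extremal and its stem ends with fewer than $\nu$ reference steps.

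Choosing $t_0\le t<t_0+M$ and using $N\ge\nu+M-1$, we obtain $1\le d(t)\le N$ for all $t$. The trajectory must therefore use non-default edges infinitely often. We call these edges *detours*.

**Part II: only one detour recurs.** Consider a detour $z$ at time $t$, with $t_0\le t<t_0+M$. The part of $\Lambda(t_0,t+1)$ starting at time $t$ is an extremal lasso $\Lambda_z$. Its set of edges depends only on $z$.

Take consecutive detour times $t_1<\dots<t_l$, involving $h$ distinct detours. Let $\Gamma$ be the union of their $h$ lassos. Between two detours, the trajectory follows the lasso of the earlier one. Hence every node of $\Gamma$, except possibly that of $x(t_1)$, has an outgoing default or reference edge in $\Gamma$. None of these edges is a detour, since reference edges start at nodes with $d=0$.

Thus $|\Gamma|-|V|\ge h-1$, and (11) gives $h\le n+1$. So there are finitely many distinct detours, and some detour $z$ occurs infinitely often.

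Now let $t_1<t_l$ be two occurrences of $z$. The exceptional node disappears, so $|\Gamma|-|V|\ge h$. Then (11) gives $h\le1$. Consequently, after its first occurrence, $z$ is the only detour.

From then on, the trajectory repeats a loop consisting of $z$ and $P-1$ default edges, for some $P\ge1$. Nodes include their phase, so $T$ divides $P$.

**Part III: the length of the loop.** Let $t$ be an occurrence of $z$ other than the first, and let $t_0\le t<t_0+M$. Since $d(t+1)=d(t)+P-1$, inequality (13) at $t+1$ gives
$$t+d(t)+P\le t_0+N.\tag{14}$$
Together with the lower bound in (13), this gives $P<\nu$.

Suppose that $t>t_0$. The part of $\Lambda(t_0,t)$ starting at time $t-1$ is extremal. By (14), its stem ends with $P$ steps on its reference.

Apply the second statement of Lemma 6 to this lasso, with $\Gamma$ the edge set of $\Lambda_z$. We have $|\Gamma|-|V|\ge1$ as in Part II. The lasso contains the last edge of the loop and all edges of $\Gamma$ outside the loop, so $|\Gamma_0|\le P-1$. Therefore
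$$n\le1+(n-1)+m(P-1)-mP=n-m,$$
a contradiction.

All these occurrences of $z$ are thus instants, and $M$ divides $P$. ∎

The two propositions combine to give the threshold.

**Theorem 1.** Consider S2 with positive integers $M,T,\nu$ and $N\ge\nu+M-1$. The following statements are equivalent.

1. $\operatorname{lcm}(M,T)\ge\nu$.
2. For all dimensions and all constraint sets as in Section II-A, there is a residual set of $T$-periodic data for which every regular solution succeeds whenever Assumptions 1 and 2 hold.

*Proof.* If $\operatorname{lcm}(M,T)\ge\nu$, the period $P$ in Proposition 2 cannot exist, so $\mathcal G$ has the required property. Otherwise, apply Proposition 1 with $\beta(t)=\sqrt t$. Its open set of data meets every residual set. Its solutions are regular and do not succeed. ∎

## V. Details and variations

Section V-A shows that the guarantee needs perturbations that depend on the phase. Section V-B states what the results do not cover.

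### A. Time-invariant data

For a time-invariant problem, $T$ is a design parameter, and time shifts of a reference have equal cost. The controller can then reuse a route after a delay of any length.

**Corollary 1.** Let $M<\nu\le N$ and $T\ge1$. There are time-invariant constraints for which the conclusion of Proposition 1 holds for S2 on a nonempty relatively open set of time-invariant data.

*Proof.* Use the construction of Section III with $P=M$. Replace $\mathcal Z_r(t)$ by the union of its $T$ pieces, and allow only time-invariant perturbations.

Every reference visits the operation cells cyclically. The references are therefore the curve $r_\rho$ and its time shifts, and the final cell of a plan selects the shift. Lemmas 2 and 3 hold with this change. The map $\Psi$ does not depend on time, and (5) remains valid.

Divisibility of $P$ by $T$ was used in two further places. Equation (7) now follows by summing (2) over $P$ steps. The memory constraint of S2 involves only $J$, which is invariant under time shifts. The rest of the proof is unchanged. ∎

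Thus, for S2 and time-invariant problems, the number $\nu$ in [1, Lemma 4] cannot be lowered for any period, even for generic data.

### B. Scope

**Remark 1.** The plant in Section III depends on $N$. Its state constraints are inactive on all optimal solutions, although they exclude other plans. For $T\ge2$, its references have one free input per period.

**Remark 2.** Regularity keeps the multipliers nonzero along a whole lasso, which Lemma 6 needs. We have not proved the generic guarantee for active state constraints, singular state Jacobians, scheme S1, or horizons $N<\nu+M-1$. The result also gives no convergence rate and no test for whether a given plant belongs to $\mathcal G$.

## VI. Conclusion

The multi-step implementation of [1] guards against a failure that can persist under all small perturbations of the dynamics and cost. For the modified-cost scheme with a self-tuning weight, regular solutions and $N\ge\nu+M-1$, such persistent failures exist among periodic problems exactly when $\operatorname{lcm}(M,T)<\nu$. Among time-invariant problems, they exist for every period as soon as $M<\nu$. Whether the same generic threshold holds with active state constraints remains open.
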